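# On the efficient use of the output of the equi-energy sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equi-energy sampler is less efficient than the Markov chain that it approaches. With $K$ auxiliary chains, the known formula for its asymptotic variance contains a factor $\binom{2K}{K}$. These results concern the ergodic average, and we show that this is the wrong estimator. Its asymptotic variance is the arithmetic mean of a trigonometric polynomial $S$, whereas the best weighted average of the same output attains the geometric mean of $S$. The optimal weights can be learned from the run itself. No continuous equivariant estimator does better, and on a family of two-state samplers the geometric mean is the exact local minimax risk over all estimators based on the target chain. In the worst case the cost of each additional level falls from $4$ to exactly $1.908\ldots$, and this requires weights of both signs. If the auxiliary chains are also used, the exponential factor can be removed.

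## 1. Introduction

Several adaptive Markov chain Monte Carlo (MCMC) algorithms run a hierarchy of chains, each of which draws proposals from the past of the one before it. The best known is the equi-energy (EE) sampler of Kou, Zhou and Wong [12]. The transition kernel of its last chain converges to a kernel that leaves the target $\pi$ invariant and usually mixes well.

Atchadé [1] showed that the sampler does not inherit the efficiency of this limiting kernel. The size of the loss was determined by Fort, Moulines, Priouret and Vandekerkhove [7] for one auxiliary chain, and by Bercu, Del Moral and Doucet [3, 4] for a general class of interacting MCMC algorithms. With $K$ auxiliary chains, the ergodic average has asymptotic variance
$$\sum_{j=0}^K\binom{2j}{j}\sigma_j^2. \tag{1}$$
Here $\sigma_0^2$ is the variance under the limiting kernel, and $\sigma_j^2$ measures the noise created $j$ levels away from the target chain.

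We ask how much of (1) is due to the sampler and how much to the way its output is averaged. For a Markov chain the question does not arise, because the ergodic average is efficient [8]. For the EE sampler the answer is given by
$$S(\omega)=\sum_{j=0}^K\sigma_j^2\,|1-e^{i\omega}|^{2j},\qquad V=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log S(\omega)\,d\omega\Big). \tag{2}$$
The variance (1) is the arithmetic mean of $S$. We prove that the optimal variance is the geometric mean $V$.

The reason is that the error of the ergodic average is asymptotically one term of a stationary Gaussian sequence with spectral density $S$, and all later terms can be computed from the output. The error can therefore be partly predicted and subtracted. We do this from a single run, without knowledge of the $\sigma_j$, and we prove matching lower bounds. The gain over (1) can be exponential in $K$. The conclusion of [1] survives, since $V>\sigma_0^2$ whenever (1) exceeds $\sigma_0^2$.

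Apart from [1, 3, 4, 7], the closest work on the sampler is [2], which studies its marginal distributions with a view to burn-in. Time-dependent weights are used in adaptive importance sampling [14], where the stages are uncorrelated and have unequal variances. The effect studied here comes instead from long-range dependence. Several of our tools are classical:

- The relation between the Cesàro operator and the shift is due to Brown, Halmos and Shields [5]. Its Brownian form, with Laguerre polynomials, goes back to Jeulin and Yor [11].
- The formula for $V$ is the Szegő–Kolmogorov prediction formula [10].
- Linear estimation for Gaussian and self-similar processes is treated in [9, 13].
- Orthogonal weights are used for variance estimation in [6].

Section 2 describes the sampler and the estimators. Section 3 states the results and gives an example. Section 4 contains the proofs.

## 2. The sampler and a class of estimators

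### 2.1. The EE sampler

As in [1], we study the sampler without energy rings. Let $K\ge1$ and let $\pi_0,\dots,\pi_K=\pi$ be probability measures on a Polish space $\mathcal X$, with positive densities $r_l=d\pi_l/d\pi_{l-1}$. Let $P_l$ be a kernel that leaves $\pi_l$ invariant.

For $l\ge1$, fix $\theta_l\in[0,1)$ and put $\alpha_l(x,y)=\min(1,r_l(y)/r_l(x))$. For a probability measure $\mu$, define
$$R_{l,\mu}h(x)=h(x)+\int\alpha_l(x,y)\big(h(y)-h(x)\big)\mu(dy),\qquad P_{l,\mu}=\theta_lP_l+(1-\theta_l)R_{l,\mu}.$$

**Algorithm 2.1.** Fix $X_0^{(0)},\dots,X_0^{(K)}$ and set $\mu_0^{(l)}=\delta_{X_0^{(l)}}$. At time $n\ge1$, given the past $\mathcal F_{n-1}$:

1. Draw independently $X_n^{(0)}\sim P_0(X_{n-1}^{(0)},\cdot)$ and $X_n^{(l)}\sim P_{l,\mu_{n-1}^{(l-1)}}(X_{n-1}^{(l)},\cdot)$ for $l=1,\dots,K$.
2. Set $\mu_n^{(l)}=n^{-1}\sum_{k=1}^n\delta_{X_k^{(l)}}$.

We call $X^{(K)}$ the target chain. The limiting kernels are $Q_0=P_0$ and $Q_l=\theta_lP_l+(1-\theta_l)R_l$, where $R_l=R_{l,\pi_{l-1}}$. The kernel $R_l$ is reversible with respect to $\pi_l$.

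### 2.2. Weighted averages

Fix a bounded measurable function $f$. For $w\in L^2(0,1)$, let
$$\hat f_n(w)=\sum_{k=1}^nf(X_k^{(K)})\int_{(k-1)/n}^{k/n}w(t)\,dt.$$
When $\int w=1$ this is an estimator of $\pi(f)$, and $\hat f_n(1)$ is the ergodic average.

Let $\mathcal W$ be the set of functions $w(t)=\nu([t,1])$, where $\nu$ is a signed Radon measure on $(0,1]$ such that
$$|w|_\eta:=\int t^\eta\,|\nu|(dt)<\infty\quad\text{for some }\eta\in(0,1/2).$$
For smooth $w$ we have $|w|_\eta=|w(1)|+\int t^\eta|w'(t)|\,dt$. The class $\mathcal W$ contains the step functions and the powers $t^a$ with $a>-1/2$. It lies in $L^2(0,1)$ because $|w(t)|\le t^{-\eta}|w|_\eta$.

### 2.3. Laguerre weights

Let $L_m$ be the Laguerre polynomials and put $e_m(t)=L_m(\log(1/t))$. The functions $e_m$, $m\ge0$, form an orthonormal basis of $L^2(0,1)$ with $e_0=1$, and
$$\sum_{m\ge0}e_m(t)z^m=\frac{t^{z/(1-z)}}{1-z},\qquad|z|<1. \tag{3}$$
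The *transform* of $w\in L^2(0,1)$ is $W(z)=\sum_m\langle w,e_m\rangle z^m$. Note that $W(0)=\int w$.

Let $Aw(s)=\int_s^1w(t)\,dt/t$. This is a bounded operator on $L^2(0,1)$, and its adjoint is the Cesàro operator $A^*w(t)=t^{-1}\int_0^tw$. The identity $\int_0^xL_m=L_m(x)-L_{m+1}(x)$ gives
$$Ae_m=e_m-e_{m+1}. \tag{4}$$
Thus $A$ multiplies transforms by $1-z$.

## 3. Asymptotic efficiency

### 3.1. Notation and assumptions

We write $|h|_\infty$ for the supremum norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\Rightarrow$ for weak convergence. The following assumption is in force throughout.

**Assumption (A1).** The kernel $P_0$ is uniformly ergodic. For $l\ge1$, the functions $r_l$ and $1/r_l$ are bounded.

This covers the setting of [1, Section 3.4]. No smoothness is assumed, and $P_1,\dots,P_K$ need not be irreducible.

Since $R_l(x,\cdot)\ge(\inf r_l/\sup r_l)\,\pi_{l-1}$, every $Q_l$ is uniformly ergodic. Hence
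$$\Lambda_lh=\sum_{i\ge0}Q_l^i\big(h-\pi_l(h)\big)$$
defines a bounded operator on bounded functions. Put
$$\Gamma_l(h,h')=\pi_l\big(\Lambda_lh\,\Lambda_lh'-Q_l\Lambda_lh\;Q_l\Lambda_lh'\big),\qquad D_lh=(1-\theta_l)\,r_l\,(I-R_l)\Lambda_lh.$$
Then $\Gamma_l(h,h)$ is the asymptotic variance of $h$ under $Q_l$, and $\pi_{l-1}(D_lh)=0$. Set
$$g_K=f-\pi(f),\qquad g_{l-1}=D_lg_l,\qquad\sigma_j^2=\Gamma_{K-j}(g_{K-j},g_{K-j}),\qquad\tau^2=\sum_{j=0}^K\sigma_j^2.$$
We assume $\sigma_0>0$ and define $S$ and $V$ by (2).

By the Fejér–Riesz theorem, a strictly positive cosine polynomial of degree at most $K$ is a positive multiple of $|q(e^{i\omega})|^2$ for a unique real polynomial $q$ of degree at most $K$ with $q(0)=1$ and no zero in $|z|\le1$. Since $\log|q|$ is harmonic, the multiple is the geometric mean. In particular,
$$S(\omega)=V\,|q(e^{i\omega})|^2. \tag{5}$$
We denote by $w_\star$ the function whose transform is $1/q$.

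### 3.2. Central limit theorem for weighted averages

Put $c_{n,0}=\sqrt n\,(\hat f_n(1)-\pi(f))$ and $c_{n,m}=\sqrt n\,\hat f_n(e_m)$ for $m\ge1$. Only $c_{n,0}$ involves the unknown $\pi(f)$.

**Theorem 3.1.** *Let $w\in\mathcal W$ with $\int w=1$. Then $\sqrt n\,(\hat f_n(w)-\pi(f))\Rightarrow\mathcal N(0,v(w))$, with convergence of all moments, where*
$$v(w)=\sum_{j=0}^K\sigma_j^2\int_0^1(A^jw)^2=\frac1{2\pi}\int_0^{2\pi}|W(e^{i\omega})|^2S(\omega)\,d\omega. \tag{6}$$
*Moreover, the finite-dimensional distributions of $(c_{n,m})_{m\ge0}$ converge to those of a centered stationary Gaussian sequence with covariances $\gamma_d=\frac1{2\pi}\int_0^{2\pi} e^{id\omega}S(\omega)\,d\omega$.*

*Proof.* See Section 4.3. ∎

**Remark 3.1.** Taking $w=1$ gives (1). For $K=1$ this is $\sigma_0^2+2\sigma_1^2$, in agreement with [7] and [1, Proposition 3.1]. Theorem 3.3 of [1] has $4$ in place of $2$; a gap in its proof is pointed out in [7].

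### 3.3. The optimal variance

We also allow nonlinear estimators. Let $Y_n(t)=\int_0^tf(X^{(K)}_{\lceil ns\rceil})\,ds$ and $\iota(t)=t$. For $\eta\in(0,1/2)$, let $\mathcal C_\eta$ be the closure, in the $\eta$-Hölder norm, of the Lipschitz functions on $[0,1]$ that vanish at $0$.

A map $T:\mathcal C_\eta\to\mathbb R$ is *equivariant* if $T(ax+b\iota)=aT(x)+b$ for all $a>0$ and $b\in\mathbb R$. The estimators of Theorem 3.1 have the form $T(Y_n)$ with $T$ continuous and equivariant. So do medians and trimmed means of a fixed number of batch means.

**Theorem 3.2.**

1. *The function $w_\star$ belongs to $\mathcal W$. It is the unique minimizer of $v(w)$ subject to $\int w=1$, and $v(w_\star)=V$.*
2. *If $T$ is continuous and equivariant on some $\mathcal C_\eta$, then $\sqrt n\,(T(Y_n)-\pi(f))\Rightarrow G+G'$, where $G\sim\mathcal N(0,V)$ and $G'$ is independent of $G$.*
3. *If $w\ge0$ and $\int w=1$, then*
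$$v(w)\ge\sigma_0^2+\sum_{j=1}^K\binom{2j-2}{j-1}\sigma_j^2\ge\frac{v(1)}4.$$

*Proof.* See Section 4.4. ∎

By the strict inequality between arithmetic and geometric means, the ergodic average is inefficient unless $\sigma_1=\dots=\sigma_K=0$. Part 3 shows that nonnegative weights, such as those of a burn-in, gain at most a factor $4$.

**Remark 3.2.** If $q(z)=\prod_i(1-\zeta_iz)$ with distinct $\zeta_i\ne0$, then by (3) $w_\star$ is a linear combination of the powers $t^{\zeta_i/(1-\zeta_i)}$. For $K=1$ this gives
$$w_\star(t)=s\,t^{s-1},\qquad V=s^2\sigma_0^2,\qquad s=\tfrac12\Big(1+\sqrt{1+4\sigma_1^2/\sigma_0^2}\Big).$$
For $K=1$ the fixed weight $w(t)=2t$ has variance $\frac43(\sigma_0^2+\sigma_1^2)$ on every sampler.

### 3.4. Attaining the optimum from a single run

Let $N=N_n$ be integers with $N\to\infty$ and $N=o(\log n)$. Put
$$\hat\gamma_d=\frac1N\sum_{m=1}^Nc_{n,m}c_{n,m+d},\qquad\hat S(\omega)=\hat\gamma_0+2\sum_{d=1}^K\hat\gamma_d\cos d\omega.$$
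If $\hat S>0$, write $\hat S=\hat V|\hat q|^2$ as in (5) and let $\hat w$ have transform $1/\hat q$. Otherwise set $\hat w=1$ and $\hat V=1$. This construction uses only $K$ and the numbers $f(X_k^{(K)})$, $k\le n$.

**Theorem 3.3.** *We have $\hat V\to V$ in probability, and*
$$\sqrt{n/\hat V}\,\big(\hat f_n(\hat w)-\pi(f)\big)\Rightarrow\mathcal N(0,1).$$

*Proof.* See Section 4.5. ∎

One run thus gives both an optimal estimator and an asymptotically exact confidence interval.

### 3.5. A lower bound for arbitrary estimators

Theorem 3.2 concerns continuous functionals of $Y_n$. On a particular sampler, other features of the target chain may carry more information. We now show that no estimator based on that chain can be guaranteed to improve on $V$.

As in [1, Proposition 3.1], we give all levels the same distribution. Let $\mathcal X=\{-1,1\}$ and $f(x)=x$, and let $\pi_l=\pi$ have mean $m$. Take
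$$P_l(x,\cdot)=\lambda_l\delta_x+(1-\lambda_l)\pi,\qquad\lambda_l\in[0,1),\quad\theta_l\in(0,1).$$
The starting point, the $\lambda_l$ and the $\theta_l$ are known, and $m$ is to be estimated. The quantities $\sigma_j$, $V$ and $w_\star$ are computed at $m=0$.

**Theorem 3.4.** *For any estimators $T_n=T_n(X_1^{(K)},\dots,X_n^{(K)})$,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|m|\le c/\sqrt n}n\,\mathbb E_m(T_n-m)^2\ge V.$$
*Equality holds for $T_n=\hat f_n(w_\star)$. Up to a common factor, every vector $(\sigma_0,\dots,\sigma_K)$ of positive numbers arises from a sampler in this family.*

*Proof.* See Section 4.6. ∎

### 3.6. Growth with the number of levels

The quantity $\tau^2$ is (1) without its binomial factors. The largest possible ratio $v(1)/\tau^2$ is of order $4^K/\sqrt K$. For the optimal estimator, the base $4$ is replaced by
$$\kappa=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log^+|1-e^{i\omega}|^2\,d\omega\Big)=1.908\ldots.$$
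This is the square of the Mahler measure of $1+x+y$, which was evaluated by Smyth [15].

**Theorem 3.5.**

1. *We have $\max\big(\tau^2,\ \kappa^K\min(\sigma_0^2,\sigma_K^2)\big)\le V\le\kappa^K\tau^2$.*
2. *There is $w_K\in\mathcal W$ with $\int w_K=1$, depending only on $K$, such that $v(w_K)\le2\kappa^K\tau^2$ for every sampler and every $f$.*
3. *Suppose that a set $\mathcal X_1$ satisfies $P_l(x,\mathcal X_1)=\mathbf 1_{\mathcal X_1}(x)$ for all $x$ and all $l\ge1$. Suppose also that $P_0$ and $P_K$ are reversible and positive semidefinite. If $f=\mathbf 1_{\mathcal X_1}$ and $p_1=\pi(\mathcal X_1)\in(0,1)$, then*
$$V\ge4p_1^2(1-p_1)^2\kappa^K.$$

*Proof.* See Section 4.7. ∎

Part 3 describes a mode that the local moves can enter or leave only at the hottest level. The bound holds for any spacing of the temperatures and any jump probabilities. By part 1 and Theorem 3.4, no estimator based on the target chain can replace $\kappa$ by a smaller number in part 2.

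### 3.7. Using the auxiliary chains

The remaining exponential factor can be removed with the help of the other levels. Fix bounded functions $\phi_1,\dots,\phi_d$, and attach each $\phi_i$ to a level $l_i<K$. For $m\ge1$, let $b_{n,m}\in\mathbb R^d$ have as its $i$th coordinate the quantity $c_{n,m}$ computed from $\phi_i(X_k^{(l_i)})$ in place of $f(X_k^{(K)})$. With $N$ as above, define
$$\hat\beta=\Big(N^{-1/4}I+\frac1N\sum_{m=1}^Nb_{n,m+1}b_{n,m+1}^\top\Big)^{-1}\frac1N\sum_{m=1}^Nc_{n,m}b_{n,m+1},$$
$$\tilde f_n=\hat f_n(1)-n^{-1/2}\hat\beta^\top b_{n,1}.$$
Let $\delta_l$ be the distance in $L^2(\pi_l)$ from $g_l$ to the span of the constants and the $\phi_i$ attached to level $l$.

**Theorem 3.6.** *We have $\sqrt n\,(\tilde f_n-\pi(f))\Rightarrow\mathcal N(0,\tilde v)$, where*
$$\tau^2\le\tilde v\le\tau^2+C\sum_{l<K}\delta_l^2$$
*and $C$ depends only on the sampler.*

*Proof.* See Section 4.8. ∎

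On a finite space, using all indicators at all auxiliary levels gives $\tilde v=\tau^2$. In general, a long enough part of any dense sequence of bounded functions brings $\tilde v$ arbitrarily close to $\tau^2$.

### 3.8. An illustrative example

Consider a target with two modes of equal weight, and record only the current mode. This is the sampler of Section 3.5 with $m=0$, in the limiting case $\lambda_l=1$ for $l\ge1$. Take $\theta_l=\lambda_0=\theta$. By (15) below, all the $\sigma_j^2$ equal $(1+\theta)/(1-\theta)$.

Thus $S/\sigma_0^2=1+y+\dots+y^K$ with $y=|1-e^{i\omega}|^2$. Factoring this polynomial and applying Jensen's formula gives $V/\sigma_0^2=x_1\cdots x_K$, where $x_k>1$ solves
$$x_k+\frac1{x_k}=\frac12\Big(1+\sqrt{17-8\cos\tfrac{2\pi k}{K+1}}\Big).$$

**Table 1.** Asymptotic variances divided by that of the limiting kernel, computed from the formulas above.

| $K$ | 1 | 2 | 3 | 5 | 11 |
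|---|---|---|---|---|---|
| Ergodic average, $v(1)$ | 3 | 9 | 29 | 351 | 956,385 |
| Optimal weights, $V$ | 2.62 | 5.61 | 11.34 | 43.58 | 2,215 |
| All chains, $\tau^2$ | 2 | 3 | 4 | 6 | 12 |

For $K=11$, every nonnegative weight gives at least $250{,}954$, by Theorem 3.2.

**Remark 3.3.** All these results are limits as $n\to\infty$ with $K$ fixed. We give no bound on the run length needed to see them, and we expect it to grow exponentially with $K$. The data-driven estimators learn from only $o(\log n)$ coefficients, so fixed weights may be preferable in short runs.

## 4. Proofs

Sections 4.1 and 4.2 follow the martingale approximation method of [1, 4, 7]. We give the details because Theorems 3.3 and 3.6 need a rate of convergence.

The letter $C$ denotes constants that do not depend on the time indices. In Sections 4.1 and 4.2, they depend on the sampler only through $K$ and bounds on $r_l$, $1/r_l$ and $\Lambda_l$.

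### 4.1. Poisson equation and martingale approximation

Fix a level $l$ and omit it from the notation where possible. Put $\xi_k=\mu_k^{(l-1)}-\pi_{l-1}$ and $E_k=P_{l,\mu_k^{(l-1)}}-Q_l$, with $E_k=0$ if $l=0$.

Let $\chi_u=\mathbf 1\{r>u\}$. Since $r(x)\alpha(x,y)=\int_0^{\sup r}\chi_u(x)\chi_u(y)\,du$, we have
$$E_kh=(1-\theta)\int_0^{\sup r}\Big[\xi_k(\chi_uh)\,\frac{\chi_u}r-\xi_k(\chi_u)\,\frac{\chi_uh}r\Big]du. \tag{7}$$
Thus $E_kh$ is a mixture of deterministic bounded functions with random coefficients. Moments of $|E_kh|_\infty$ refer to the measurable majorant supplied by (7).

For bounded $h$ and $U=\Lambda h$, define
$$\Sigma_k^{l,h}=\sum_{i=1}^k\big(h(X_i)-\pi_l(h)\big),\qquad M_k^{l,h}=\sum_{i=1}^k\big(U(X_i)-(Q+E_{i-1})U(X_{i-1})\big).$$
Then $M^{l,h}$ is a martingale with bounded increments. The Poisson equation $U-QU=h-\pi_l(h)$ gives, for integers $0\le a<b$,
$$\Sigma_b-\Sigma_a=M_b-M_a+\sum_{k=a}^{b-1}E_kU(X_k)+QU(X_a)-QU(X_b). \tag{8}$$

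**Lemma 4.1.** *For $p\ge2$, uniformly in $h$,*
$$\big\||E_kh|_\infty\big\|_p\le\frac{C|h|_\infty}{\sqrt{k+1}},\qquad\|\Sigma^{l,h}_b-\Sigma^{l,h}_a\|_p\le C|h|_\infty\sqrt{b-a}.$$

*Proof.* The first bound is trivial at level $0$. At any level it implies the second, by (8), Burkholder's inequality and $\sum_{k=a}^{b-1}(k+1)^{-1/2}\le2\sqrt{b-a}$. The second bound at level $l-1$ implies the first at level $l$, by (7) and Minkowski's inequality. ∎

**Lemma 4.2.** *For $l\ge1$, $p\ge2$ and $b\ge1$,*
$$\Big\|\Sigma_b^{l,h}-M_b^{l,h}-\sum_{k=1}^{b-1}\frac1k\Sigma_k^{l-1,D_lh}\Big\|_p\le C|h|_\infty\log(b+1).$$

*Proof.* Take $|h|_\infty\le1$. The symmetry $r(x)\alpha(x,y)=r(y)\alpha(y,x)$ gives
$$\pi_l(E_kU)=(1-\theta)\int\xi_k(dy)\,r(y)\int\pi_{l-1}(dx)\,\alpha(y,x)\big(U(y)-U(x)\big)=\xi_k(D_lh).$$
For $k\ge1$ this equals $k^{-1}\Sigma_k^{l-1,D_lh}$.

By (8), it remains to bound the sum over $k<b$ of $E_kU(X_k)-\pi_l(E_kU)$. With $J_k=\Lambda E_kU$, this term equals
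$$\big[J_k(X_k)-J_k(X_{k+1})\big]+\big[J_k(X_{k+1})-(Q+E_k)J_k(X_k)\big]+E_kJ_k(X_k).$$
We treat the three parts in turn.

- Since $|J_k|_\infty\le C$ and $|J_k-J_{k-1}|_\infty\le C/k$, the first brackets sum to $O(\log(b+1))$.
- The second brackets are martingale differences of $L^p$ norm at most $C/\sqrt{k+1}$. By Burkholder's inequality, their sum has norm at most $C\sqrt{\log(b+1)}$.
- Apply (7) to $U$, and then apply $E_k\Lambda$. This writes $E_kJ_k$ as an integral of terms $\xi_k(\psi)\,E_k\Lambda\psi'$, with $\psi,\psi'$ deterministic and uniformly bounded. By Lemma 4.1 with exponent $2p$, each term has $L^p$ norm at most $C/(k+1)$ when evaluated at $X_k$.

Summing these bounds proves the lemma. ∎

### 4.2. Gaussian approximation of moments

Let $B^{l,h}(t)$ be centered, jointly Gaussian Brownian motions, independent for different $l$, with
$$\mathbb E\,B^{l,h}(s)B^{l,h'}(t)=\Gamma_l(h,h')\min(s,t).$$
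For $w\in L^2(0,1)$, define recursively
$$Z^{l,h}(w)=\int_0^1w\,dB^{l,h}+Z^{l-1,D_lh}(Aw), \tag{9}$$
where the last term is absent for $l=0$. The empirical counterpart is
$$Z_n^{l,h}(w)=\sqrt n\int_0^1w(t)\big(h(X^{(l)}_{\lceil nt\rceil})-\pi_l(h)\big)dt.$$
We write $Z^{l,h}(t)$ and $Z_n^{l,h}(t)$ when $w=\mathbf 1_{(0,t]}$. Lemma 4.1 gives
$$\|Z_n^{l,h}(t)-Z_n^{l,h}(s)\|_p\le C|t-s|^{1/2}. \tag{10}$$
The same bound holds for $Z^{l,h}$, because $A$ is bounded.

**Proposition 4.1.** *Fix pairs $(l_i,h_i)$, $i=1,\dots,p$, and $\eta\in(0,1/2)$. For all $w_1,\dots,w_p$ with $|w_i|_\eta<\infty$,*
$$\Big|\mathbb E\prod_{i=1}^pZ_n^{l_i,h_i}(w_i)-\mathbb E\prod_{i=1}^pZ^{l_i,h_i}(w_i)\Big|\le Cn^{-(1-2\eta)/4}\prod_{i=1}^p|w_i|_\eta.$$

*Proof.* **Step 1: the martingales.** Let $B_n^{l,h}$ interpolate linearly the values $B_n^{l,h}(k/n)=n^{-1/2}M_k^{l,h}$. Consider $\Xi=\sum_ia_iB_n^{l_i,h_i}(t_i)$ with $|a_i|\le1$, and let $\varsigma^2$ be the variance of its Gaussian counterpart. At a cost $O(n^{-1/2})$ we may assume that each $nt_i$ is an integer. Then $\Xi$ is a sum of $n$ martingale differences $d_k$ with $|d_k|\le Cn^{-1/2}$.

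Increments at different levels are conditionally independent. Within a level, the conditional covariance of the increments of $M^{l,h}$ and $M^{l,h'}$ at time $k+1$ is
$$\big(Q(UU')-QU\,QU'\big)(X_k)+O_{L^2}\big((k+1)^{-1/2}\big),\qquad U'=\Lambda h'.$$
The function in parentheses has $\pi_l$-mean $\Gamma_l(h,h')$. By Lemma 4.1, the predictable variation therefore satisfies $\|\langle\Xi\rangle-\varsigma^2\|_2\le Cn^{-1/2}$. It also satisfies $\langle\Xi\rangle\le C$.

For complex $|z|\le1$ and large $n$, Taylor's formula gives
$$\Phi:=\prod_{k=1}^n\mathbb E(e^{zd_k}\mid\mathcal F_{k-1})=\exp\big(z^2\langle\Xi\rangle/2+O(n^{-1/2})\big).$$
We have $\mathbb E(e^{z\Xi}/\Phi)=1$, and $\mathbb Ee^{2|\Xi|}\le C$ by Azuma's inequality. Hence, by the Cauchy–Schwarz inequality,
$$\big|\mathbb Ee^{z\Xi}-e^{z^2\varsigma^2/2}\big|=\big|\mathbb E\,e^{z\Xi}\big(1-e^{z^2\varsigma^2/2}/\Phi\big)\big|\le Cn^{-1/2}.$$
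Cauchy's formula gives the same rate for $\mathbb E\,\Xi^p$, and polarization gives it for mixed moments. The mixed moments are also at most $C\prod_it_i^{1/2}$, by the inequalities of Burkholder and Hölder. Taking the geometric mean of the two bounds,
$$\Big|\mathbb E\prod_iB_n^{l_i,h_i}(t_i)-\mathbb E\prod_iB^{l_i,h_i}(t_i)\Big|\le Cn^{-1/4}\prod_it_i^{1/4}. \tag{11}$$

**Step 2: the partial sums.** Let $Hx(t)=\int_0^tx(s)\,ds/s$. Since $A\mathbf 1_{(0,t]}=\int_0^t\mathbf 1_{(0,s]}\,ds/s$, equation (9) gives
$$Z^{l,h}=B^{l,h}+HZ^{l-1,D_lh}.$$
By Lemma 4.2, the same relation holds for $Z_n$ and $B_n$, up to an error whose $L^p$ norm at $t$ is at most
$$Cn^{-1/2}\log(1+nt)\le Cn^{-1/4}t^{1/4}.$$
Here we used that replacing the $k$th term of the sum by an integral over $[k,k+1]$ costs $O(1/k)$, and that all terms are $O(n^{1/2}t)$ when $nt\le1$.

The operator $H$ multiplies $t^a$ by $1/a$. Iterating, we obtain
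$$Z_n^{l,h}(t)=\sum_{j=0}^lH^jB_n^{\,l-j,\;D_{l-j+1}\cdots D_lh}(t)+O_{L^p}(n^{-1/4}),$$
and the same formula holds for $Z^{l,h}$ without error. By (11) and Fubini's theorem, the mixed moments of the $Z_n^{l_i,h_i}(t_i)$ and of the $Z^{l_i,h_i}(t_i)$ differ by at most $Cn^{-1/4}$.

**Step 3: the weights.** By (10), this difference is also at most $C\prod_it_i^{1/2}$. It is therefore at most $Cn^{-(1-2\eta)/4}\prod_it_i^\eta$. Finally, $w_i=\int\mathbf 1_{(0,t]}\,\nu_i(dt)$ as an integral in $L^2(0,1)$. Integrating the bound against $|\nu_1|\otimes\dots\otimes|\nu_p|$ completes the proof. ∎

**Lemma 4.3.** *If $0<\rho<1$ and $\rho/(1+\rho)<\eta<1/2$, then $|e_m|_\eta\le C\rho^{-m}$. Consequently, a function whose transform is analytic on a neighborhood of the closed unit disc belongs to $\mathcal W$.*

*Proof.* On $|z|=\rho$ we have $\operatorname{Re}\,z/(1-z)\ge-\rho/(1+\rho)$. Differentiating (3) in $t$ and applying Cauchy's estimate gives $|e_m'(t)|\le C\rho^{-m}t^{-1-\rho/(1+\rho)}$. Since $e_m(1)=1$, the first claim follows. For the second, the coefficients of $w$ decay geometrically, so its expansion converges in $|\cdot|_\eta$ when $\rho$ is close enough to $1$. ∎

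### 4.3. Proof of Theorem 3.1

Write $Z_n=Z_n^{K,f}$ and $Z=Z^{K,f}$. Then $Z_n(w)=\sqrt n\,(\hat f_n(w)-\pi(f)\int w)$, and in particular $c_{n,m}=Z_n(e_m)$.

By (9), $Z(w)=\sum_j\int A^jw\,dB^{K-j,g_{K-j}}$, and these terms are independent. By (4) and Parseval's identity,
$$\mathbb E\,Z(w)Z(\tilde w)=\sum_j\sigma_j^2\langle A^jw,A^j\tilde w\rangle=\frac1{2\pi}\int_0^{2\pi}W\,\overline{\tilde W}\,S\,d\omega. \tag{12}$$
Gaussian laws are determined by their moments, so Proposition 4.1 gives both claims. ∎

### 4.4. Proof of Theorem 3.2

*Part 1.* Lemma 4.3 shows that $w_\star\in\mathcal W$, and $\int w_\star=1/q(0)=1$. By (5) and (12), for every $w\in L^2(0,1)$,
$$\mathbb E\,Z(w)Z(w_\star)=\frac V{2\pi}\int_0^{2\pi}Wq\,d\omega=VW(0)=V\int w. \tag{13}$$
If $\int w=1$, it follows that $v(w)=V+v(w-w_\star)$. The last term is at least $\sigma_0^2\int(w-w_\star)^2$.

*Part 2.* By (10) and Kolmogorov's criterion, the paths $Z_n$ are bounded in probability in every Hölder norm of exponent less than $1/2$. They are therefore tight in $\mathcal C_\eta$, and Proposition 4.1 gives $Z_n\Rightarrow Z$ in that space. With $G=Z(w_\star)$, equivariance and continuity give
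$$\sqrt n\,\big(T(Y_n)-\pi(f)\big)=T(Z_n)\Rightarrow T(Z)=G+T(Z-G\iota).$$
By (13), $\mathbb E\,Z(t)G=Vt$ and $\mathbb E\,G^2=V$. Thus $Z-G\iota$ is uncorrelated with $G$, and hence independent of it.

*Part 3.* Let $j\ge1$, and put $\varphi(s)=(\log(1/s))^{j-1}/(j-1)!$ on $(0,1)$ and $\varphi=0$ elsewhere. Let $\varphi_t(s)=t^{-1}\varphi(s/t)$. Induction on $j$ gives $A^jw=\int_0^1w(t)\varphi_t\,dt$.

Since $\varphi$ is nonincreasing on $(0,1)$, for $t\le u\le1$ we have
$$\langle\varphi_t,\varphi_u\rangle=\frac1u\int_0^1\varphi(s)\varphi(st/u)\,ds\ge\int_0^1\varphi^2=\binom{2j-2}{j-1}.$$
Integrate this against $w(t)w(u)$. The claim follows from (6), $\int w^2\ge1$ and $\binom{2j}j\le4\binom{2j-2}{j-1}$. ∎

### 4.5. Proof of Theorem 3.3

The sequence $Z(e_m)$ is stationary, Gaussian and $K$-dependent. The version of $\hat\gamma_d$ built from it therefore has mean $\gamma_d$ and variance $O(1/N)$.

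Lemma 4.3 gives $|e_m|_{2/5}\le C2^m$. By Proposition 4.1 with $p=2$ and $p=4$, the first two moments of $\hat\gamma_d$ differ from those of its Gaussian version by $O(16^Nn^{-1/20})$. This is $o(1/N)$, since $N=o(\log n)$. Thus
$$\mathbb E(\hat\gamma_d-\gamma_d)^2=O(1/N). \tag{14}$$
It follows that $\hat S\to S$ uniformly in probability, and hence that $\hat V\to V$ in probability.

The factor in (5) is given, for $|z|<1$, by
$$q(z)=\exp\Big(\sum_{m\ge1}\frac{z^m}{2\pi}\int_0^{2\pi}e^{-im\omega}\log S(\omega)\,d\omega\Big).$$
So the coefficients of $\hat q$ converge in probability to those of $q$. Choose $R>1$ such that $q$ has no zero in $|z|\le R$. Then $\epsilon_n=\sup_{|z|\le R}|1/\hat q-1/q|\to0$ in probability. By Cauchy's estimate, with probability tending to one,
$$|Z_n(\hat w)-Z_n(w_\star)|\le\epsilon_n\sum_{m\ge0}R^{-m}|Z_n(e_m)|.$$

Choose $\rho\in(1/R,1)$. By (10) and Lemma 4.3, $\mathbb E|Z_n(e_m)|\le C\rho^{-m}$ uniformly in $n$. The series is therefore bounded in $L^1$, and $Z_n(\hat w)-Z_n(w_\star)\to0$ in probability. Since $\int\hat w=1$, the result follows from Theorem 3.1. ∎

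### 4.6. Proof of Theorem 3.4

We compare a change of $m$ with a second perturbation of the whole system. The two are indistinguishable from the target chain, and the second has Fisher information close to $1/V$.

**The variances.** Put $\theta_0=1$, $a_l=\theta_l\lambda_l$ and $b_l=1-\theta_l$, so that $a_l+b_l<1$. At $m=0$ we have $Q_lf=a_lf$ and $D_lf=b_lf/(1-a_l)$. Hence $g_l=d_lf$, where
$$d_K=1,\qquad d_{l-1}=\frac{b_ld_l}{1-a_l},\qquad\sigma_{K-l}^2=d_l^2\,\frac{1+a_l}{1-a_l}. \tag{15}$$
We may choose the $a_l\in[0,1)$ freely and take $b_l=(1-a_l)/2$ for $l\ge1$. Then $d_l=2^{l-K}$, so every vector with all entries at least $1$ occurs as $(\sigma_j)$. This proves the last claim.

For general $m$, each $\sigma_j^2$ is multiplied by $1-m^2$. The constants in Proposition 4.1 are uniform in $m$, so equality holds for $\hat f_n(w_\star)$. It remains to prove the lower bound.

**Perturbed systems.** Let $u=(u_0,\dots,u_K)$ be continuous functions on $[0,1]$. Under $\mathbb P_n^u$, let the variables $X_k^{(l)}\in\{-1,1\}$, for $k\le n$, be conditionally independent over $l$ given $\mathcal F_{k-1}$, with conditional means
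$$a_lX_{k-1}^{(l)}+b_l\,\mu_{k-1}^{(l-1)}(f)+n^{-1/2}u_l(k/n). \tag{16}$$
For large $n$ these means lie in a fixed compact subset of $(-1,1)$. The sampler with $m=h/\sqrt n$ has law $\mathbb P_n^{hu^\circ}$, where $u_l^\circ=1-a_l-b_l$.

Define continuous functions $y_l^u$ by
$$(1-a_l)\,y_l^u=b_lA^*y_{l-1}^u+u_l,$$
recalling that $b_0=0$. Then $y_l^{u^\circ}=1$ for all $l$.

**Lemma 4.4.** *If $y_K^u=y_K^{u'}$, then the total variation distance between the laws of $(X_k^{(K)})_{k\le n}$ under $\mathbb P_n^u$ and $\mathbb P_n^{u'}$ tends to $0$.*

*Proof.* A bar denotes an average over the times $1,\dots,k$, with value $0$ at $k=0$. Define $y_{l,0}=0$ and
$$y_{l,k}=a_ly_{l,k-1}+b_l\bar y_{l-1,k-1}+(u_l-u_l')(k/n).$$
Solving this recursion as a geometric sum, and using induction on $l$ and bounded convergence, shows two things. The $y_{l,k}$ are uniformly bounded, and $y_{l,k}\to y_l^{u-u'}(t)$ whenever $k/n\to t>0$.

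Put $x_k=y_{K,k}-a_Ky_{K,k-1}$. Since $y_K^{u-u'}=0$, we get
$$\frac1n\sum_{k\le n}x_k^2\to0. \tag{17}$$

Now couple levels $0,\dots,K-1$ of the two systems, by generating corresponding variables from the same uniform random variable. Let $\Delta_{l,k}\in\{0,\pm2\}$ be the difference of the two variables. Then $\mathbb E(|\Delta_{l,k}|\mid\mathcal F_{k-1})$ is the absolute difference of the two means (16). Thus
$$\mathbb E|\Delta_{l,k}|\le a_l\mathbb E|\Delta_{l,k-1}|+b_l\mathbb E|\bar\Delta_{l-1,k-1}|+Cn^{-1/2}.$$
By induction, $\mathbb E\Delta_{l,k}^2=2\mathbb E|\Delta_{l,k}|\le Cn^{-1/2}$.

Put $\zeta_{l,k}=\Delta_{l,k}-n^{-1/2}y_{l,k}$. Then
$$\zeta_{l,k}=a_l\zeta_{l,k-1}+b_l\bar\zeta_{l-1,k-1}+\varepsilon_{l,k},$$
where the $\varepsilon_{l,k}=\Delta_{l,k}-\mathbb E(\Delta_{l,k}\mid\mathcal F_{k-1})$ are martingale differences. Both $\zeta_{l,k}$ and $\varepsilon_{l,k}$ have $L^2$ norm at most $Cn^{-1/4}$. Summing over time gives
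$$(1-a_l)\,k\,\bar\zeta_{l,k}=-a_l\zeta_{l,k}+b_l\sum_{i<k}\bar\zeta_{l-1,i}+\sum_{i\le k}\varepsilon_{l,i}.$$
Induction on $l$ yields
$$\|\bar\zeta_{l,k}\|_2\le Cn^{-1/4}k^{-1/2}. \tag{18}$$

The auxiliary chains evolve independently of the target chain. Given their paths, the two target chains are inhomogeneous Markov chains with the same starting point. Their transition probabilities are bounded away from $0$. From a common state at step $k$, these probabilities differ by
$$\tfrac12\big|b_K\bar\zeta_{K-1,k-1}+n^{-1/2}x_k\big|.$$
The relative entropy between the two conditional laws is at most $C$ times the sum of the squares of these differences. By (17) and (18), its expectation is $O(n^{-1/2}\log n)+o(1)$. Pinsker's inequality and convexity of the total variation distance finish the proof. ∎

**The information in a perturbation.** Let $\rho_{l,k}$ be the mean (16) for $u=0$. Then
$$\log\frac{d\mathbb P_n^{hu}}{d\mathbb P_n^0}=\sum_{l,k}\log\Big(1+\frac{h\,u_l(k/n)}{\sqrt n}\cdot\frac{X_k^{(l)}-\rho_{l,k}}{1-\rho_{l,k}^2}\Big).$$
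Under $\mathbb P_n^0$ the last fractions are bounded martingale differences, conditionally independent over $l$, with conditional variances $1/(1-\rho_{l,k}^2)$. Also $\rho_{l,k}^2\to a_l^2$ in $L^1$ as $k\to\infty$, by Lemma 4.1.

By Taylor's formula and the martingale central limit theorem, the log-likelihood ratio is $h\,\Xi_n-h^2I(u)/2+o_P(1)$, where
$$\Xi_n\Rightarrow\mathcal N(0,I(u)),\qquad I(u)=\sum_l\int_0^1\frac{u_l^2}{1-a_l^2}.$$
Let $\ell(x)=\min(x^2,L)$. Under such an expansion with $I(u)>0$, the Hájek–Le Cam local asymptotic minimax theorem [16, Theorem 3.11.5] states that
$$\sup_{J\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in J}\ \mathbb E_n^{hu}\,\ell(\sqrt n\,T_n-h)\ge\mathbb E\,\ell\big(\mathcal N(0,1/I(u))\big). \tag{19}$$
If $y_K^u=1$, Lemma 4.4 allows us to replace $\mathbb P_n^{hu}$ in (19) by $\mathbb P_n^{hu^\circ}$. Letting $L\to\infty$, the minimax risk in the theorem is at least $1/I(u)$ for every such $u$.

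**The least informative perturbation.** Put $\tilde u_j=u_{K-j}/(1-a_{K-j}^2)^{1/2}$. By (15),
$$y_K^u=\sum_{j=0}^K\sigma_j(A^*)^j\tilde u_j,\qquad I(u)=\sum_{j=0}^K\int\tilde u_j^2.$$
Equations (12) and (13) say that $\sum_j\sigma_j^2(A^*)^jA^jw_\star$ is the constant function $V$. So the choice $\tilde u_j=\sigma_jA^jw_\star/V$ gives
$$y_K^u=1,\qquad I(u)=v(w_\star)/V^2=1/V.$$

These functions need not be continuous at $0$. Approximate $\tilde u_1,\dots,\tilde u_K$ in $L^2$ by continuous functions, and define $\tilde u_0$ by the constraint $y_K^u=1$. The operator $A^*$ preserves continuity and is bounded on $L^2$. We therefore obtain continuous $u$ with $y_K^u=1$ and $I(u)$ arbitrarily close to $1/V$. ∎

### 4.7. Proof of Theorem 3.5

Let $y=|1-e^{i\omega}|^2$. The geometric mean of $y$ is $1$, and that of $\max(1,y^K)$ is $\kappa^K$.

*Part 1.* We have
$$\min(\sigma_0^2,\sigma_K^2)\max(1,y^K)\le S\le\tau^2\max(1,y^K).$$
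The weighted arithmetic–geometric mean inequality also gives $S\ge\tau^2\prod_jy^{j\sigma_j^2/\tau^2}$. Take geometric means over $\omega$ in these inequalities.

*Part 2.* Let $w_K$ be the optimal weight for the polynomial $1+y^K$. Since $S\le\tau^2(1+y^K)$, formula (6) bounds $v(w_K)$ by $\tau^2$ times the geometric mean of $1+y^K$. That mean is at most $2\kappa^K$.

*Part 3.* Let $l\ge1$ and $U=\Lambda_lg_l$. The Poisson equation gives
$$g_{l-1}=r_l\big(g_l-\theta_l(I-P_l)U\big).$$
The kernel $P_l$ neither enters nor leaves $\mathcal X_1$, so $fP_lU=P_l(fU)$. Hence $\pi_l(f(I-P_l)U)=0$, and $\pi_{l-1}(fg_{l-1})=\pi_l(fg_l)$. Iterating, and using $\pi_0(g_0)=0$,
$$p_1(1-p_1)=\pi_0\big((f-\tfrac12)g_0\big)\le\tfrac12\,\pi_0(g_0^2)^{1/2}.$$

If $Q_l$ is reversible and positive semidefinite, the spectral theorem gives $\Gamma_l(g,g)\ge\pi_l(g^2)$ for centered $g$. This applies to $Q_0$. It also applies to $Q_K$, because dropping the rejection term gives
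$$\pi_K(hR_Kh)\ge\int\pi_{K-1}(\chi_uh)^2\,du\ge0.$$
Thus $\sigma_K^2\ge4p_1^2(1-p_1)^2$ and $\sigma_0^2\ge p_1(1-p_1)\ge4p_1^2(1-p_1)^2$. Now apply part 1. ∎

### 4.8. Proof of Theorem 3.6

Let $c_m$ and $b_m$ be the Gaussian limits of $c_{n,m}$ and $b_{n,m}$. The families $\varepsilon_m=(\int e_m\,dB^{l,h})_{l,h}$ are independent and identically distributed in $m$. By (4) and (9), $(c_m,b_m)$ is a fixed linear function of $\varepsilon_m,\dots,\varepsilon_{m+K}$.

Put $\Omega=\mathbb E\,b_1b_1^\top$ and $\psi=\mathbb E\,c_0b_1$. The argument for (14) shows that the two empirical averages in the definition of $\hat\beta$ are $\hat\Omega=\Omega+O_P(N^{-1/2})$ and $\hat\psi=\psi+O_P(N^{-1/2})$.

The vector $\psi$ lies in the range of $\Omega$. So $\beta_N=(\Omega+N^{-1/4}I)^{-1}\psi$ converges to a minimizer $\beta_\star$ of $\operatorname{Var}(c_0-\beta^\top b_1)$. Since $\hat\Omega$ is positive semidefinite,
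$$\hat\beta-\beta_N=(\hat\Omega+N^{-1/4}I)^{-1}\big(\hat\psi-\psi-(\hat\Omega-\Omega)\beta_N\big)=O_P(N^{-1/4}).$$
The central limit theorem follows, with $\tilde v=\min_\beta\operatorname{Var}(c_0-\beta^\top b_1)$.

Now apply (9) with $w=e_0$ and $h=g_l$, use $Ae_0=e_0-e_1$, and sum over $l$. This gives
$$c_0=\sum_{l=0}^KB^{l,g_l}(1)-\sum_{l<K}Z^{l,g_l}(e_1).$$
The first sum is a function of $\varepsilon_0$ and has variance $\tau^2$. The second sum and $b_1$ are functions of $(\varepsilon_m)_{m\ge1}$. Therefore
$$\tilde v=\tau^2+\min\operatorname{Var}\Big(\sum_{l<K}Z^{l,\,g_l-h_l}(e_1)\Big),$$
where each $h_l$ ranges over the span of the constants and the $\phi_i$ attached to level $l$.

Finally, $Q_l^i-\pi_l$ has geometrically decaying norm on $L^\infty(\pi_l)$ and norm at most $2$ on $L^1(\pi_l)$. By interpolation, $\Lambda_l$ is bounded on $L^2(\pi_l)$. Hence $\Gamma_l$ is a bounded form on $L^2(\pi_l)$, and $D_l$ is bounded from $L^2(\pi_l)$ to $L^2(\pi_{l-1})$. By (9), $\operatorname{Var}Z^{l,h}(e_1)\le C\pi_l(h^2)$, which gives the upper bound. ∎
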